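# SPURIOUS MODALITY GAIN HAS AN EXACT CEILING: SHARP SENSITIVITY ANALYSIS FOR PAIRED CONCORDANCE UNDER LATENT ACQUISITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gain in concordance from an omics modality may be an artefact of which patients were assayed. When acquisition depends on latent survival, reweighting need not recover the true gain. We determine exactly how large a gain a useless modality can show. For any two risk scores, and any patient-specific limits on how strongly outcomes influence acquisition, the largest expected spurious gain is the value of an explicit convex quadratic program. The original optimisation is infinite-dimensional and non-convex. We solve it by proving that a worst-case mechanism favours a single window of survival quantiles for each patient. This gives a finite-sample test of modality value that allows acquisition to depend on the assay result, the event time and the censoring time. We also remove the sensitivity parameter. Given only the acquisition rate, we find the exact maximum of the spurious gain, which equals the largest Kendall's tau that selection can create between independent variables.

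## 1 INTRODUCTION

Multimodal survival benchmarks value a modality by the concordance that a predictor loses without it. A recent study [1] writes this loss as an average of paired increments and estimates it when acquisition is explained by observed variables. It also exhibits two observationally identical populations, with acquisition driven by latent survival, whose gains have opposite signs. It points to sensitivity analysis for that regime but does not develop one.

This leaves open the question that a reported gain is meant to answer: *could selection alone have produced this number?* For a risk ratio, questions of this kind are answered by inequalities in the tradition of Cornfield et al. [2]. For a mean, the worst case is a threshold rule [3; 4]. Concordance is harder because each patient belongs to many pairs. Favouring a patient's early death makes some of those pairs look right and others look wrong, and the objective is an indefinite quadratic form.

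We show that the paired increment has a transitivity property that makes this problem exactly solvable.

**Contributions.**

1. **A window theorem** (Theorem 1). For every transitive pair kernel, the worst case over bounded density ratios reduces to a convex program with one location per patient. The class includes Kendall's tau, Harrell's comparability relation and the paired increment.
2. **A sharp test of modality value** (Theorem 2). We obtain the exact ceiling for the scores at hand, a mechanism that attains it, and a finite-sample test. The rank discordance $q$, used in [1] to describe variance, determines the ceiling within a factor of two.
3. **A ceiling without a sensitivity parameter** (Theorem 3). We find the exact maximum at every acquisition rate. To our knowledge, the underlying extremal problem had been solved only in the limit of vanishing rate [9].

## 2 RELATED WORK

**Sensitivity analysis and partial identification.** Our limits on acquisition follow the marginal sensitivity model of Tan [3], for which Dorn and Guo [4] give sharp bounds on means. Rosenbaum and Krieger [5] treat two-sample permutation tests, and Rosenbaum [6] studies rank statistics built from partial orders. Komiyama and Matsuda [7] derive sharp bounds on the C-index under dependent censoring, for one fully observed score at a time. Zeng et al. [8] bound rank correlations over all imputations of missing values. These works do not give the worst-case null value of a paired concordance under latent acquisition.

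**Extremal problems.** The core of Theorem 3 is equivalent to minimising crossings in a dense two-layer drawing, or comparable pairs in a dense subset of a square grid. Lepsveridze and Solé-Pi [9] proved that the two-layer crossing constant is $2/3$, through an inequality that becomes sharp as the density tends to zero. Drawings with few crossings per edge are studied in [10; 11]. In grids, the natural centred families are known not to be optimal in general [12].

**Borrowed tools.** The quantile coupling in Appendix A.1 is classical [13]. Appendix A.4 uses the comparison between rank displacement and inversions [14], and the deletion of most-crossed edges familiar from crossing lemmas [15]. Equation (4) is a scaling equation of the type studied by Nowosad [16].

## 3 SETUP, ESTIMAND AND THEORY

**Setup.** Patients are independent copies of $(X,T,C,A)$, with $X=(X_c,X_m)$. The omics block $X_m$ is seen only when $A=1$. We observe $Y=\min(T,C)$ and $\delta=\mathbf 1\{T\le C\}$, and $T$ has a continuous law. A frozen predictor gives risk scores $\eta^+=f(X_c,X_m)$ and $\eta^-=f(X_c,0)$. With half credit for score ties, the paired increment is

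$$d(x,x')=\tfrac12\big[\operatorname{sgn}(\eta^+(x)-\eta^+(x'))-\operatorname{sgn}(\eta^-(x)-\eta^-(x'))\big].$$

**Estimand.** Primes denote an independent patient. The true and apparent gains are

$$\Delta=E[d(X,X')\operatorname{sgn}(T'-T)],\qquad \Delta^A=E[d(X,X')\operatorname{sgn}(T'-T)\mid A=A'=1].$$

The first is the modality value of [1]. The second is the target of censoring-weighted complete-case evaluation when $C\perp(X,T,A)$.

**Useless modalities.** The null hypothesis says that a patient whom the modality moves up the risk order is never at greater risk than the patient overtaken:

$$d(x,x')>0\ \Longrightarrow\ P(T\le t\mid X=x)\le P(T\le t\mid X=x')\quad\text{for all }t.\tag{H0}$$

It implies $\Delta\le0$. It holds whenever survival depends on $X$ only through $\eta^-$ and is stochastically decreasing in it, as in a Cox model. The clinical score may therefore be arbitrarily informative. We write (H1) for the same statement with the inequality between probabilities reversed. It holds when $\eta^+$ plays that role instead.

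**Latent acquisition.** For functions $0\le a<1<b<\infty$, the sensitivity model is

$$a(X)\le\frac{P(A=1\mid X,T,C)}{P(A=1\mid X)}\le b(X).\tag{S}$$

Dependence on $X$, including the unseen $X_m$, is unrestricted. A standard choice is $a=1/\Gamma$, $b=\Gamma$.

**The statistic.** Let $W=\omega(T,C)$, where $\omega$ is nondecreasing in $T$. If $\omega$ involves $C$, we assume $C\perp(X,T)$, as in [1]. The choice $W=T$ corresponds to $\Delta^A$. An observable choice is the Peto–Peto score [17], equal to $R(Y)$ for an event and $(1+R(Y))/2$ otherwise, where $R$ is a distribution function fixed on the training folds.

Condition on the covariates $x_1,\dots,x_n$ of the acquired patients. Write $d_{ij}=d(x_i,x_j)$, $a_i=a(x_i)$ and $b_i=b(x_i)$, and allow weights $v_i=v(x_i)>0$. The reported gain is

$$\hat\Delta=\frac1N\sum_{i<j}v_iv_jd_{ij}\operatorname{sgn}(W_j-W_i),\qquad N=\sum_{i<j}v_iv_j .$$

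**Paired increments are transitive.** Call an antisymmetric matrix $M$ *transitive* if

$$M_{ij}>0\ \Longrightarrow\ M_{ik}\ge M_{jk}\quad\text{for every }k.\tag{1}$$

The sign matrix of any partial order is transitive. So is $(d_{ij})$, because $d_{ij}>0$ forces $\eta_i^+\ge\eta_j^+$ and $\eta_i^-\le\eta_j^-$.

**The worst case.** Let $\mathcal G$ be the set of tuples $g=(g_1,\dots,g_n)$ of probability densities on $[0,1]$ with $a_i\le g_i\le b_i$. Define

$$J(g)=\sum_{M_{ij}>0}v_iv_jM_{ij}\iint\operatorname{sgn}(u'-u)\,g_i(u)g_j(u')\,du\,du'.$$

Put $\bar a_i=1-a_i$ and $\ell_i=\bar a_i/(b_i-a_i)$. For $m$ in the box $\mathcal M=\prod_i[\ell_i/2,\,1-\ell_i/2]$, the *window density* $g_i^m$ equals $b_i$ on the interval of length $\ell_i$ centred at $m_i$, and $a_i$ elsewhere. With $H_{ij}(z)=\int_0^{z_+}\min(t,\ell_i,\ell_j)\,dt$, set

$$\Psi(m)=\sum_{M_{ij}>0}v_iv_jM_{ij}\Big\{a_i\bar a_j(2m_j-1)+\bar a_ia_j(1-2m_i)+\bar a_i\bar a_j\Big[1-\frac{2}{\ell_i\ell_j}H_{ij}\Big(m_i-m_j+\frac{\ell_i+\ell_j}2\Big)\Big]\Big\}.\tag{2}$$

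Each $H_{ij}$ is convex, so $\Psi$ is concave.

**Theorem 1** (window theorem)**.** *For every transitive $M$, all positive weights and all limits $0\le a_i<1<b_i<\infty$,*

$$\max_{g\in\mathcal G}J(g)=\max_{m\in\mathcal M}\Psi(m).$$

*If $m$ maximises $\Psi$, then $g^m$ maximises $J$. For rational data, the maximum can be computed exactly in polynomial time.*

Threshold rules, which put every window at an end of $[0,1]$, do not suffice. Take the sign matrix of three totally ordered patients, with $v_i=1$, $a_i=0$ and $b_i=3$. Three disjoint windows give $J=3$, whereas threshold rules give at most $2$.

**Theorem 2** (sharp ceiling and test)**.** *Take $M=(d_{ij})$, and put $B=N^{-1}\max_{\mathcal M}\Psi$ and $\sigma^2=N^{-2}\sum_i\big(v_i\sum_jv_j|d_{ij}|\big)^2$. Suppose $\sigma>0$.*

*(i) Under (H0) and (S), conditionally on the acquired covariates and for every $t>0$,*

$$E\hat\Delta\le B,\qquad P(\hat\Delta\ge B+t)\le e^{-t^2/(2\sigma^2)}.\tag{3}$$

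*(ii) Fix any law of $(T,C)$ allowed above for which $W$ has a continuous law. There is a population with $(T,C)\perp X$, and a mechanism satisfying (S), for which $E\hat\Delta=B$ and $P(\hat\Delta\le B-t)\le e^{-t^2/(2\sigma^2)}$.*

Rejecting when $\hat\Delta>B+\sigma\sqrt{2\log(1/\gamma)}$ therefore has level $\gamma$. With unit weights, $\sigma^2\le4q/n$, where $q=N^{-1}\sum_{i<j}|d_{ij}|$. By (ii), at a fixed level no valid critical value for $\hat\Delta$ is smaller by more than $O(\sqrt{q/n})$. For untied scores, $q$ is the sample rank discordance of [1].

**Corollary 1** (discordance sets the scale of bias)**.** *For unit weights, untied scores, $a=1/\Gamma$ and $b=\Gamma$,*

$$\tfrac12\beta_\Gamma\,q\le B\le\beta_\Gamma\,q,\qquad \beta_\Gamma=\frac{(\Gamma-1)(\Gamma^2+2\Gamma-1)}{\Gamma^2(\Gamma+1)}.$$

At the discordance $q=0.221$ reported in [1], $\Gamma=2$ gives a ceiling between $0.064$ and $0.129$. Both ends exceed the value $0.05$ used there to define a signal.

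The roles of score and outcome can also be exchanged. This gives a ceiling for a single score, for example within a clinical stratum.

**Corollary 2** (Harrell's C)**.** *Suppose that a continuously distributed score $\eta$ is independent of $(Y,\delta)$, and that $P(A=1\mid\eta,Y,\delta)/P(A=1\mid Y,\delta)$ lies between limits $a(Y,\delta)$ and $b(Y,\delta)$. Take $M_{ij}=\delta_i\mathbf 1\{Y_i<Y_j\}-\delta_j\mathbf 1\{Y_j<Y_i\}$ and unit weights. Given acquired outcomes with $N_c>0$ comparable pairs, the largest possible expectation of Harrell's C is $\frac12+\max_{\mathcal M}\Psi/(2N_c)$.*

Here $P(A=1\mid Y,\delta)$ is identified from the full cohort. When it lies in $(0,1)$, the limits $a=0$ and $b=1/P(A=1\mid Y,\delta)$ hold automatically.

## 4 THE CEILING WITHOUT A SENSITIVITY PARAMETER

We now drop (S) and use only the acquisition rate $\alpha=P(A=1)>0$.

**The extremal curve.** For $w\in(0,1]$, consider the equation

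$$p(s)\int_0^1\mathbf 1\{|s-t|\le w\}\,p(t)\,dt=1,\qquad0\le s\le1.\tag{4}$$

Appendix A.4 shows that it has a positive continuous solution, and that $\mathcal A(w)=(\int p)^{-2}$ does not depend on the solution chosen. The function $\mathcal A$ is continuous, nondecreasing and onto $(0,1]$. Let $w(z)$ be the least $w$ with $\mathcal A(w)=z$, and define

$$\tau^*(\alpha)=1-\frac4{\alpha^2}\int_0^\alpha z\,w(z)\,dz .$$

**Theorem 3** (universal ceiling)**.** *Let acquisition be arbitrary, with rate $\alpha\in(0,1]$.*

*(i) If two variables are independent in the population, their Kendall's tau among acquired patients is at most $\tau^*(\alpha)$ in absolute value. Equality is attained.*

*(ii) Under (H0), $\Delta^A\le\tau^*(\alpha)$, and equality is attained with $T\perp X$. If $\eta^-$ is constant, the sharp bound is $\tau^*(\alpha)/2$.*

*(iii) Suppose that one of (H0) and (H1) holds. If $|\Delta^A|>\tau^*(\alpha)$, then $\Delta$ has the sign of $\Delta^A$, and $|\Delta|\ge\alpha^2\big(|\Delta^A|-\tau^*(\alpha)\big)$.*

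The extremal mechanism in (i) acquires a patient exactly when the two quantile ranks, computed *within the acquired population*, differ by at most $w(\alpha)$.

**Closed form.** For $\alpha\ge\log2$, write $\alpha=2\theta-1-2\theta\log\theta$ with $\theta\in[\frac12,1]$. Then

$$\tau^*(\alpha)=1-\frac{3-8\theta+6\theta^2+4\theta(2-3\theta)\log\theta+4\theta^2\log^2\theta}{\alpha^2}.\tag{5}$$

In this notation, the constant of [9] corresponds to the bound $\tau^*(\alpha)\le1-2\alpha/3$. Table 1 compares the two.

Table 1: Largest spurious paired gain at acquisition rate $\alpha$.

| $\alpha$ | 0.99 | 0.95 | 0.90 | 0.75 | $\log 2$ |
|---|---|---|---|---|---|
| Exact value $\tau^*(\alpha)$ | 0.018 | 0.079 | 0.147 | 0.335 | 0.402 |
| Bound $1-2\alpha/3$ | 0.340 | 0.367 | 0.400 | 0.500 | 0.538 |

## 5 LIMITATIONS

(1) The ceilings are sharp for the reported gain. They do not describe the identified set of $\Delta$ given the whole observed law. (2) The null (H0) is stronger than $\Delta\le0$. Rejecting it shows that some reordering is useful at some time, while signing the net gain requires a condition such as the one in Theorem 3(iii). (3) The test uses covariate weights and a fixed outcome score, so it does not cover weights fitted to the evaluation outcomes. (4) Theorem 3(ii) is a worst case over scores, and Theorem 2 can be much smaller for a given predictor. As in [1], value refers to ablation of a frozen predictor.

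## 6 CONCLUSION

Latent acquisition can make modality value unidentifiable, but the gain that it can fabricate has an exact limit. Transitivity of the paired increment reduces that limit to a convex program, and the acquisition rate alone gives a sharp universal curve. A benchmark can report each modality gain together with the strength of selection needed to explain it away.

## A PROOFS

### A.0 Preliminaries

We write $|E|$ for Lebesgue measure. We use Schauder's fixed-point theorem and the following standard facts.

- A Lipschitz function on an interval maps null sets to null sets. The image of the set where its derivative vanishes is also null.
- A quadratic form with a bounded kernel on a finite measure space is weakly continuous on bounded subsets of $L^2$.
- If changing the $i$th of several independent variables changes $Z$ by at most $c_i$, then each of $P(Z-EZ\ge t)$ and $P(Z-EZ\le-t)$ is at most $\exp(-2t^2/\sum c_i^2)$ [18].
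- A permutation $\pi$ has at most $\sum_i|\pi(i)-i|$ inversions [14].
- Convex quadratic programs with rational data can be solved exactly in polynomial time [19].

### A.1 Lemma 1 (quantile coupling)

Give each patient an independent uniform variable $\zeta$. Let $F_x$ be the distribution function of $W$ given $X=x$, and put

$$\tilde F_x(t,z)=(1-z)F_x(t-)+zF_x(t),\qquad U=\tilde F_X(W,\zeta).$$

This is the randomised probability integral transform, so $U$ is uniform and independent of $X$. For two patients, let $\Sigma=1$ if $(W,\zeta)$ precedes $(W',\zeta')$ lexicographically, and $\Sigma=-1$ otherwise. Averaging $\Sigma$ over $\zeta,\zeta'$ gives $\operatorname{sgn}(W'-W)$.

**Lemma 1.** *Under (H0), $d(X,X')\,\Sigma\le d(X,X')\operatorname{sgn}(U'-U)$ almost surely. Under (H1), the inequality is reversed.*

*Proof.* By antisymmetry, consider $d(x,x')>0$. For fixed $c$ and $t$, the set $\{s:\omega(s,c)\le t\}$ is a lower interval. Averaging over the independent $C$, (H0) gives $F_x\le F_{x'}$. If $\Sigma=1$, then

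$$U=\tilde F_x(W,\zeta)\le\tilde F_x(W',\zeta')\le\tilde F_{x'}(W',\zeta')=U'.$$

Since $U\ne U'$ almost surely, $\Sigma\le\operatorname{sgn}(U'-U)$. For (H1), exchange the two patients. ∎

### A.2 Theorem 1 (window theorem)

**Step 1: $J(g^m)\ge\Psi(m)$.** The density $g_i^m$ is a mixture, with weights $a_i$ and $\bar a_i$, of the uniform law on $[0,1]$ and the uniform law on its window $[l_i,r_i]$. Expand the product $g_i^mg_j^m$. The uniform–uniform term contributes zero, and the two mixed terms give the linear terms of (2).

For the window–window term, put $z=r_i-l_j=m_i-m_j+(\ell_i+\ell_j)/2$. The area of $\{(u,u')\in[l_i,r_i]\times[l_j,r_j]:u>u'\}$ vanishes for $z\le0$. Its derivative in $z$ is the length of the overlap of the windows, namely

$$\min\{z_+,\ \ell_i,\ \ell_j,\ (\ell_i+\ell_j-z)_+\}.$$

The area is therefore at most $H_{ij}(z)$, with equality when $z\le\max(\ell_i,\ell_j)$. Hence $J(g^m)\ge\Psi(m)$, with equality unless some pair is *reversed*:

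$$M_{ij}>0,\qquad l_j<l_i,\qquad r_j<r_i.\tag{6}$$

It remains to find a maximiser of $J$ that consists of windows and has no reversed pair.

**Step 2: optimality conditions.** The set $\mathcal G$ is weakly compact and $J$ is weakly continuous, so maximisers exist. Let $g$ be any maximiser, and put

$$\psi_i(u)=\sum_jM_{ij}v_j\int\operatorname{sgn}(u'-u)g_j(u')\,du'.$$

Since $M_{ii}=0$, the function $\psi_i$ does not involve $g_i$, and $J$ equals $v_i\int\psi_ig_i$ plus terms free of $g_i$. Choose $\lambda_i$ with $|\{\psi_i>\lambda_i\}|\le\ell_i\le|\{\psi_i\ge\lambda_i\}|$, and put $y_i=\psi_i-\lambda_i$. A feasible $g_i$ maximises $\int\psi_ig_i$ exactly when, almost everywhere,

$$g_i=b_i\text{ on }\{y_i>0\},\qquad g_i=a_i\text{ on }\{y_i<0\}.\tag{7}$$

Thus (7) holds for every $i$. Each $y_i$ is Lipschitz, and almost everywhere

$$y_i'=-2\sum_kM_{ik}v_kg_k.\tag{8}$$

If $M_{ij}>0$, transitivity gives

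$$(y_j-y_i)'=2\sum_k(M_{ik}-M_{jk})v_kg_k\ge2M_{ij}v_jg_j\ge0.\tag{9}$$

So $y_j-y_i$ is nondecreasing when $M_{ij}>0$, and nonincreasing when $M_{ij}<0$.

**Step 3: at every maximiser, each $y_i$ is quasi-concave.** Suppose instead that $u_-<u_0<u_+$ and $y_i(u_0)<\min\{y_i(u_-),y_i(u_+)\}$. Choose a level $c$ strictly between these two values with the following properties.

(a) At every point where $y_i=c$, equation (8) holds, $y_i'\ne0$, and every $g_j$ satisfies its limits and (7).

(b) For no $j$ with $M_{ij}\ne0$ does $y_j-y_i$ equal $-c$ on an interval of positive length.

By A.0, (a) excludes a null set of levels. Condition (b) excludes countably many. So such a $c$ exists.

Let $u_1<u_0<u_2$ be the nearest points on either side of $u_0$ at which $y_i=c$. Then $y_i<c$ between them, and (a) gives

$$y_i'(u_1)<0<y_i'(u_2).\tag{10}$$

Take $j$ with $M_{ij}>0$. As $y_i(u_1)=y_i(u_2)$, (9) gives $y_j(u_1)\le y_j(u_2)$. These two values are not both zero, for then the monotone function $y_j-y_i$ would equal $-c$ on $[u_1,u_2]$. Hence $y_j(u_1)<0$ or $y_j(u_2)>0$. In either case (7) gives $g_j(u_1)\le g_j(u_2)$.

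In the same way, $M_{ij}<0$ gives $g_j(u_1)\ge g_j(u_2)$. By (8), $y_i'(u_1)\ge y_i'(u_2)$, which contradicts (10).

**Step 4: passing to windows.** By Step 3, $\{y_1>0\}\subseteq\{y_1\ge0\}$ are intervals, the first possibly empty. Some interval of length $\ell_1$ lies between them. Its window density satisfies (7), so substituting it for $g_1$ gives another maximiser. Steps 2 and 3 apply to this new maximiser, so we may replace $g_2$ in the same way. After $n$ replacements, we have a maximiser $g^m$.

**Step 5: no pair is reversed.** Form the functions $y_i$ at $g^m$. By (7) and continuity, $y_i\ge0$ on window $i$ and $y_i\le0$ outside it. If (6) held, then

$$(y_j-y_i)(l_j)\ge0\ge(y_j-y_i)(r_i).$$

But (9) shows that $y_j-y_i$ is nondecreasing, and strictly increasing on $[l_j,r_j]\subseteq[l_j,r_i]$. This is a contradiction.

Thus $\max J=J(g^m)=\Psi(m)\le\max\Psi$. Step 1 gives the reverse inequality, and shows that every maximiser of $\Psi$ yields a maximiser of $J$.

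**Step 6: computation.** We have

$$H_{ij}(z)=\min\{\tfrac12s^2+\min(\ell_i,\ell_j)\,t:\ s+t\ge z,\ t\ge0\}.$$

Substituting this into $-\Psi$ gives a convex quadratic program with $O(n^2)$ variables and constraints. ∎

### A.3 Theorem 2 and its corollaries

**Theorem 2(i).** Given the acquired covariates, the variables $U_i$ of A.1 are independent, with densities

$$g_i(u)=\frac{P(A=1\mid X=x_i,U=u)}{P(A=1\mid X=x_i)}.$$

The numerator is a conditional average of $P(A=1\mid X,T,C)$, so (S) gives $g\in\mathcal G$. Lemma 1 remains true after conditioning on acquisition, so $E\hat\Delta\le J(g)/N\le B$.

Changing $W_i$ changes $\hat\Delta$ by at most $c_i=2v_i\sum_jv_j|d_{ij}|/N$. Since $\sum c_i^2=4\sigma^2$, the bounded-differences inequality gives (3).

**Theorem 2(ii).** Let $m$ maximise $\Psi$. By concavity and symmetry, we may take $m_i=m_j$ whenever $x_i=x_j$. Let $X$ be uniform on the set $\{x_1,\dots,x_n\}$ and independent of $(T,C)$, so that (H0) holds. With $F_W$ the distribution function of $W$, set

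$$P(A=1\mid X=x_i,T,C)=g_i^m(F_W(W))\big/\max_kb_k .$$

Then (S) holds, and $F_W(W_i)$ has density $g_i^m$ given acquisition. Hence $E\hat\Delta=J(g^m)/N=B$. The lower tail bound follows as in (i). ∎

**Corollary 1.** Here $\ell=1/(\Gamma+1)<1/2$. Each braced term in (2) is largest when window $i$ is leftmost and window $j$ is rightmost. It then equals $2a\bar a(1-\ell)+\bar a^2=\beta_\Gamma$. This gives the upper bound.

For the lower bound, $\rho_i=\sum_jd_{ij}$ is the rank of patient $i$ under $\eta^+$ minus the rank under $\eta^-$. Give the leftmost window to the patients in $E=\{i:\rho_i>0\}$, and the rightmost to the others. Pairs within a group contribute zero, so

$$J=\beta_\Gamma\sum_{i\in E,\,j\notin E}d_{ij}=\beta_\Gamma\sum_{i\in E}\rho_i=\frac{\beta_\Gamma}2\sum_i|\rho_i|\ge\frac{\beta_\Gamma}2Nq.$$

The last step is the inequality of [14]. ∎

**Corollary 2.** The relation "$\delta_i=1$ and $Y_i<Y_j$" is a strict partial order, so $M$ is transitive. Put $U=1-F_\eta(\eta)$. Given the acquired outcomes, the $U_i$ are independent with densities $g\in\mathcal G$, and Harrell's C has expectation $\frac12+J(g)/(2N_c)$. Theorem 1 gives the bound. The construction in Theorem 2(ii), with score and outcome exchanged, attains it. ∎

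### A.4 The extremal problem on the square

For measurable $e:[0,1]^2\to[0,1]$, define

$$\phi_e(x,y)=\iint e(x',y')\mathbf 1\{(x-x')(y-y')<0\}\,dx'dy',\qquad I(e)=\tfrac12\iint e\,\phi_e .$$

Thus $\phi_e$ is the mass to the north-west plus the mass to the south-east. If $e$ has total mass $z$, the density $e/z$ has Kendall's tau $1-4I(e)/z^2$. Let $I_*(z)$ be the minimum of $I$ at mass $z$, which exists by weak compactness.

**Proposition 1.** $I_*(\alpha)=\int_0^\alpha z\,w(z)\,dz$.

We need two lemmas. Fix $w$, and let $K$ be the symmetric integral operator in (4). Call a subinterval of $[0,1]$ *short* if its length is at most $w$. Each set $[s-w,s+w]\cap[0,1]$ has length at least $w$ and is a union of two short intervals. For $h\ge0$, we have $Kh\ge\int_Qh$ on any short interval $Q$.

**Lemma 2.** *Equation (4) has a positive continuous solution. For any such solution $p$, there is a continuous $\mu\ge0$ with $\mu/p^2+K\mu=1$.*

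*Proof.* Put $c=1/(2\sqrt w)$. The map $p\mapsto\max(c,1/Kp)$ preserves $\{p\in C[0,1]:c\le p\le4c\}$. It is continuous and its image is uniformly Lipschitz, so it has a fixed point $p$.

If a short interval has $p$-mass $t>0$, then $t\le w\max(c,1/t)$, so $t\le\sqrt w$. Hence $Kp\le2\sqrt w=1/c$, and $p=1/Kp$.

Now let $p$ be any positive continuous solution. On a short interval $Q$ we have $p\le1/\int_Qp$, so $\int_Qp^2\le1$. Schauder's theorem also gives a fixed point $\mu=p^2(1-K\mu)_+$ in $\{\mu\in C[0,1]:0\le\mu\le p^2\}$. Its mass $t$ on $Q$ satisfies $t\le(1-t)_+$, so $t\le\frac12$. Hence $K\mu\le1$, and the positive part can be dropped. ∎

Put $L=\int p$. Multiplying the equation for $\mu$ by $p$, integrating, and using $Kp=1/p$ gives

$$\int\mu/p=L/2.\tag{11}$$

**Lemma 3.** *Let $e$ have mass $z>0$, and let $F_1,F_2$ be the marginal distribution functions of $e/z$. If $|F_1(x)-F_2(y)|\le w$ almost everywhere on $\{e>0\}$, then $z\le L^{-2}$.*

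*Proof.* Since $e\le1$, for almost every $x$ we have $zF_1'(x)\le|\{y:|F_1(x)-F_2(y)|\le w\}|$. Substituting $t=F_1(x)$ in the integral defining $K\mu$ gives

$$\int K\mu(F_2(y))\,dy=\iint\mu(F_1(x))F_1'(x)\mathbf 1\{|F_1(x)-F_2(y)|\le w\}\,dx\,dy\ge z\int\mu(F_1)(F_1')^2.$$

The same holds with the indices exchanged. Evaluate the identity $\mu/p^2+K\mu=1$ along $F_1$ and along $F_2$, integrate, and add:

$$2\ge\sum_{k=1}^2\int\mu(F_k)\Big[\frac1{p(F_k)^2}+z(F_k')^2\Big]\ge2\sqrt z\sum_{k=1}^2\int\frac{\mu(F_k)}{p(F_k)}F_k'=2\sqrt z\,L.$$

The second step is the arithmetic–geometric mean inequality, and the last is (11). ∎

**The extremal bands.** Let $F$ be the inverse of $s\mapsto L^{-1}\int_0^sp$, and put

$$S_w=\{(x,y):|F(x)-F(y)|\le w\}.$$

Its section at $x$ has length $Kp(F(x))/L=F'(x)/L^2$. So $S_w$ has area $L^{-2}$, and both of its normalised marginals are $F$.

Thus $\mathcal A(w)=L^{-2}$ is the largest mass that satisfies the hypothesis of Lemma 3. It is therefore independent of $p$ and nondecreasing in $w$. It is continuous, because the solutions constructed in Lemma 2 are uniformly bounded and Lipschitz for $w$ bounded away from zero, and their uniform limits solve (4).

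Finally, $\mathcal A(1)=1$, and $1\le\int p\int p^{-1}=L\int Kp\le2wL^2$ gives $\mathcal A(w)\le2w$. So $\mathcal A$ is onto $(0,1]$, and $w(z)$ is well defined.

*Proof of Proposition 1.* Write $\Lambda(z)=z\,w(z)$.

**Lower bound.** Let $e$ minimise $I$ at mass $z$. At any point $(x,y)$,

$$z\,[F_2(y)-F_1(x)]=(\text{mass to the south-east})-(\text{mass to the north-west}).\tag{12}$$

Hence $z|F_1(x)-F_2(y)|\le\phi_e(x,y)$. Fix $0<\lambda<\Lambda(z)$. The set $E=\{\phi_e>\lambda\}$ has positive $e$-mass, since otherwise Lemma 3 would give $z\le\mathcal A(\lambda/z)<z$.

For small $h>0$, remove the mass $e_h=h\,e\mathbf 1_E/\iint_Ee$. Then

$$I_*(z-h)\le I(e-e_h)=I(e)-\iint e_h\phi_e+I(e_h)\le I_*(z)-h\lambda+h^2/2.$$

The functional $I$ is 1-Lipschitz in $L^1$, so $I_*$ is Lipschitz. The display shows that $I_*'\ge\Lambda$ almost everywhere. Integrating from $I_*(0)=0$ gives the lower bound.

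**Upper bound.** The band $S=S_{w(z)}$ has the form $\{l(x)\le y\le r(x)\}$, with $l$ and $r$ nondecreasing. For any set of this form,

$$I(\mathbf 1_S)=\tfrac12\iint_{x<x'}(r(x)-l(x'))_+^2\,dx\,dx',$$

which is convex in $(l,r)$. The derivative with respect to $r(x)$ is $\int_x^1(r(x)-l(x'))_+dx'$. This is the area of $S$ to the south-east of $(x,r(x))$. There is no area to the north-west of that point, so by (12) the derivative equals $z[F(r(x))-F(x)]$.

This quantity is at most $\Lambda(z)$. It equals $\Lambda(z)$ unless $r(x)=1$, in which case $r(x)$ cannot increase. Symmetrically, the derivative with respect to $-l(x)$ is at most $\Lambda(z)$, with equality unless $l(x)=0$.

Write $\mathcal I(z)=I(\mathbf 1_{S_{w(z)}})$. Convexity in $(l,r)$ now gives

$$\mathcal I(z')-\mathcal I(z)\ge\Lambda(z)(z'-z)\qquad\text{for all }z,z'\in(0,1].$$

So $\mathcal I$ is convex with subgradient $\Lambda$. Since $\mathcal I(0+)=0$, we obtain $\mathcal I(\alpha)=\int_0^\alpha\Lambda$. ∎

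### A.5 Theorem 3 and the closed form

**(i)** Replace each variable by its uniform rank, breaking ties with independent randomness. This leaves Kendall's tau, the expected product of signs, unchanged among acquired patients. The two ranks are uniform on the square. Let $e$ be the acquisition probability given the ranks. It has mass $\alpha$, so tau equals $1-4I(e)/\alpha^2\le\tau^*(\alpha)$ by Proposition 1. Reflecting one coordinate gives the lower bound, and $e=\mathbf 1_{S_{w(\alpha)}}$ gives equality.

**(ii)** Use A.1 with $W=T$, and put

$$\Delta_U^A=E[d(X,X')\operatorname{sgn}(U'-U)\mid A=A'=1].$$

This is half the difference between the acquired Kendall's taus of $(\eta^-,U)$ and $(\eta^+,U)$. Since $U\perp X$, part (i) gives $|\Delta_U^A|\le\tau^*(\alpha)$. If $\eta^-$ is constant, the bound is halved. Under (H0), Lemma 1 gives $\Delta^A\le\Delta_U^A$.

For equality, let $X_c=X_m$ and $T$ be independent uniform variables, and acquire exactly when $(X_c,T)\in S_{w(\alpha)}$. The predictor $f=x_c-2x_m$ has $d=\operatorname{sgn}(X_c'-X_c)$, so $\Delta^A=\tau^*(\alpha)$. The predictor $f=-x_m$ has constant $\eta^-$ and gives $\tau^*(\alpha)/2$.

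**(iii)** Put $Z=d(X,X')[\operatorname{sgn}(T'-T)-\operatorname{sgn}(U'-U)]$. Then

$$EZ=\Delta,\qquad E[ZAA']=\alpha^2(\Delta^A-\Delta_U^A).$$

By Lemma 1, $Z$ is almost surely nonpositive or almost surely nonnegative. If $\Delta^A>\tau^*(\alpha)$, then $E[ZAA']>0$, so $Z\ge0$ and

$$\Delta\ge E[ZAA']\ge\alpha^2(\Delta^A-\tau^*(\alpha)).$$

The case $\Delta^A<-\tau^*(\alpha)$ is symmetric. ∎

**Formula (5).** For $\theta\in[\frac12,1]$, put

$$\alpha=2\theta-1-2\theta\log\theta,\qquad L=\alpha^{-1/2},\qquad w=1+\frac{\theta\log\theta}{\alpha}.$$

As $\theta$ increases, $\alpha$ increases strictly from $\log2$ to $1$, and $w$ increases strictly from $\frac12$ to $1$. Define $p$, symmetric about $\frac12$, by

$$p(s)=\frac{e^{-\alpha s/\theta}}{L\theta}\ \text{ on }[0,1-w],\qquad p(s)=\frac1L\ \text{ on }[1-w,w].$$

This function is continuous. Each outer piece has mass $L(1-\theta)$ and the middle piece has mass $L(2\theta-1)$, so $\int p=L$. On the middle piece, $Kp=L$. For $s\le1-w$,

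$$Kp(s)=L-\int_0^{1-w-s}p=L\theta e^{\alpha s/\theta}.$$

Thus $p$ solves (4), and $\Lambda(\alpha)=2\theta-1-\theta\log\theta$ for $\alpha>\log2$. Since $I_*(1)=\frac14$ and $d\alpha=-2\log\theta\,d\theta$,

$$I_*(\alpha)=\tfrac14+2\int_\theta^1(2t-1-t\log t)\log t\,dt=\tfrac34-2\theta+\tfrac32\theta^2+\theta(2-3\theta)\log\theta+\theta^2\log^2\theta .$$

Substituting into $\tau^*(\alpha)=1-4I_*(\alpha)/\alpha^2$ gives (5). ∎
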